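# Private Federated Learning Without a Trusted Server: Optimal Round Complexity for Homogeneous Silos

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of communication are needed for convex federated learning under *inter-silo record-level differential privacy* (ISRL-DP), when $N$ silos each hold $n$ records from a common distribution. To reach excess risk $\alpha$, the best known algorithms use about $1/\alpha$ rounds for Lipschitz losses and $1/\sqrt{\alpha}$ rounds for smooth losses. We show that *both bounds can be divided by $\sqrt n$*, all the way down to the optimal risk. Consequently, $O(\sqrt N+\log n)$ rounds attain the optimal risk in every dimension and without smoothness. For well-scaled smooth losses with $N\lesssim n$, polylogarithmically many rounds suffice. We then prove *matching lower bounds* (up to logarithms) in high dimension. They hold for *every* ISRL-DP algorithm, with no restriction on interaction, message length or local computation. We also obtain matching bounds for strongly convex losses. The algorithm accelerates on the Moreau envelope of a silo's entire empirical loss. The lower bound embeds a number-on-the-forehead pointer jumping problem in a convex loss.

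## 1 Introduction

In cross-silo federated learning (FL), organizations such as hospitals train a shared model while keeping their records on site. Patients may trust their own hospital but neither the server nor the other hospitals. *Inter-silo record-level differential privacy* (ISRL-DP) models this situation by requiring everything that a silo sends to be differentially private.

Lowy and Razaviyayn (2023) determined the statistical cost of this requirement. For convex, $L$-Lipschitz losses on a domain of diameter $D$ in $\mathbb R^d$, they obtained excess risk $\widetilde O(LD\gamma)$ with i.i.d. data, where

$$
\gamma=\gamma(n,N):=\frac1{\sqrt N}\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(2/\delta)}}{\epsilon n}\right).
\tag{1}
$$

They also showed that this rate is optimal, up to logarithms, for a broad class of algorithms. Following them, we call $LD\gamma$ the *optimal risk*.

The other main cost in FL is the number of rounds. Their algorithm uses about $\gamma^{-2}$ rounds. Gao et al. (2024) reduced this to $\gamma^{-1}$, and to $\gamma^{-1/2}$ for smooth losses. They left open the problem of proving a lower bound that applies to ISRL-DP algorithms.

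All of these round counts grow polynomially with $n$: the more data each hospital has, the more often the hospitals must communicate. Yet a hospital with many records already knows a great deal about the population loss. Without privacy, this knowledge is known to save rounds (Shamir et al., 2014; Lee et al., 2017). With privacy, a silo can release the result of a long local computation only after adding heavy noise, so it is unclear whether any saving survives.

**Problem setup:** Silo $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})$. All $nN$ records are drawn independently from an unknown distribution $\mathcal D$. The goal is to solve

$$
\min_{w\in\mathcal W}\ \{F(w):=\mathbb E_{x\sim\mathcal D}f(w,x)\}.
$$

The *excess risk* of an output $\widehat w$ is $\mathbb EF(\widehat w)-F^*$. In each round, the silos send messages simultaneously and the server broadcasts a reply. We ask:

> **Question 1.** Must the number of rounds needed for the optimal risk grow polynomially with the amount of data in each silo?
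>
> **Question 2.** What is the smallest number of rounds in which *any* ISRL-DP algorithm can reach excess risk $\alpha$?

**Contributions:** First, we answer **Question 1** negatively in Section 2. For every $\alpha\gtrsim LD\gamma$, we reach excess risk $\alpha$ in $O(R_\alpha+\log^2(2nN))$ rounds, where

$$
R_\alpha:=\frac1{\sqrt n}\min\left\{\frac{LD}{\alpha},\ \sqrt{\frac{\beta D^2}{\alpha}}\right\}.
\tag{2}
$$

Here $\beta\in(0,\infty]$ is the smoothness of the loss. Note that $R_\alpha\lesssim\sqrt N$. No logarithmic factor is lost in the risk, and each record is used in at most one message.

Second, we answer **Question 2** in high dimension in Section 3. Every ISRL-DP algorithm needs $\widetilde\Omega(R_\alpha)$ rounds once $d=\widetilde\Omega((n+R_\alpha)R_\alpha^3)$. This is not an oracle lower bound: silos see complete descriptions of their loss functions and may send arbitrary messages.

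Third, we prove matching upper and lower bounds for strongly convex losses. Table 1 summarizes the convex results.

| | Lipschitz | Smooth ($\beta\asymp L/D$) | Lipschitz / smooth when $\gamma\asymp(nN)^{-1/2}$ |
|---|---|---|---|
| Lowy and Razaviyayn (2023) | $\gamma^{-2}$ | $\gamma^{-2}$ | $nN$ / $nN$ |
| Gao et al. (2024) | $\gamma^{-1}$ | $\gamma^{-1/2}$ | $(nN)^{1/2}$ / $(nN)^{1/4}$ |
| **Theorem 2.1** | $1+\gamma^{-1}/\sqrt n$ | $1+\gamma^{-1/2}/\sqrt n$ | $N^{1/2}$ / $1+(N/n)^{1/4}$ |
| **Theorem 3.1** (lower bound, large $d$) | $\gamma^{-1}/\sqrt n$ | $\gamma^{-1/2}/\sqrt n$ | |

*Table 1: Rounds needed for the optimal risk with i.i.d. data, omitting logarithms. The bounds of Gao et al. also cover heterogeneous data, while our upper bounds do not. Appendix A discusses related work.*

### 1.1 Preliminaries

**Differential privacy:** Two distributed data sets are *adjacent* if they differ in one record of one silo.

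**Definition 1.1 (ISRL-DP; Lowy and Razaviyayn, 2023).** An algorithm is $(\epsilon,\delta)$-ISRL-DP if its full transcript $Z$ satisfies
$$\mathbb P(Z(\mathbf X)\in E)\le e^\epsilon\,\mathbb P(Z(\mathbf X')\in E)+\delta$$
for all adjacent $\mathbf X,\mathbf X'$ and all events $E$.

Appendix B describes the class of $R$-round algorithms formally.

**Notation and assumptions:** Norms are Euclidean and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. The symbols $C$, $\lesssim$ and $O(\cdot)$ involve only absolute constants, and $C$ may change from line to line.

**Assumption 1.2.**

1. $\mathcal W\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.
2. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathcal W$. We extend it to $\mathbb R^d$ with the same properties.
3. Where assumed, $\beta$-smoothness holds on $\mathbb R^d$, and $\mu$-strong convexity holds on $\mathcal W$.
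4. Every silo is available in every round.

## 2 Upper Bounds via Accelerated Noisy Local ERM

**Theorem 2.1.** Let $\delta\in(0,1)$ and $\epsilon\le2\ln(2/\delta)$. For every integer $T\ge1$, there are $(\epsilon,\delta)$-ISRL-DP algorithms with the following guarantees.

1. If $f(\cdot,x)$ is convex, then after $O(T+\log(2nN))$ rounds,
$$\mathbb EF(\widehat w)-F^*\lesssim LD\gamma+\frac{LD}{T\sqrt n}.$$
2. If $f(\cdot,x)$ is convex and $\beta$-smooth, then after $O(T+\log^2(2nN))$ rounds,
$$\mathbb EF(\widehat w)-F^*\lesssim LD\gamma+\frac{\beta D^2}{T^2n}.$$
3. If $f(\cdot,x)$ is $\mu$-strongly convex, then after $O(T+\log^2(2nN))$ rounds,
$$\mathbb EF(\widehat w)-F^*\lesssim\frac{L^2}{\mu}\left(\gamma^2+\frac1{T^2n}\right).$$

Taking $T=\lceil\sqrt N\rceil$ in part 1 gives the optimal risk in $O(\sqrt N+\log n)$ rounds. In two regimes, $T=1$ already suffices, so the number of rounds is polylogarithmic. One is smooth losses with $\beta\lesssim L/D$ and $N\lesssim n$. The other is Lipschitz losses with $d\ln(2/\delta)\gtrsim\epsilon^2nN$.

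**The messages.** Let $h(w,x)$ be the working loss, which is either $f$ or $f$ plus a linear correction. Given a query $(w,\lambda)$, a silo takes a batch $S$ of $m$ unused records and solves

$$
p_S(w):=\operatorname*{argmin}_{v\in\mathcal W}\left\{\frac1m\sum_{x\in S}h(v,x)+\frac\lambda2\|v-w\|^2\right\}.
\tag{3}
$$

It then sends the *report*

$$
\lambda\,(w-p_S(w))+\mathcal N(0,\sigma_m^2\mathbf I_d),\qquad \sigma_m^2:=\frac{64L^2\ln(2/\delta)}{\epsilon^2m^2}.
\tag{4}
$$

A report is a noisy gradient of the Moreau envelope of the whole batch loss. Its sensitivity is $O(L/m)$, so it costs no more privacy than a minibatch gradient.

**Where the factor $\sqrt n$ comes from.** Earlier ISRL-DP algorithms smooth each record's loss separately. This creates a bias of order $L^2/\lambda$ and forces $\lambda\approx L^2/\alpha$. In contrast, the expected envelope of a batch is within $L^2/(2\lambda m)$ of the envelope of the *population* loss, whose minimum is exactly $F^*$. With $m\asymp n$, we may therefore take $\lambda$ smaller by a factor of $n$. Acceleration turns this into a factor of $\sqrt n$ in rounds.

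A near-minimizer of the envelope need not be a near-minimizer of $F$. We repair this with logarithmically many further rounds in which $\lambda$ increases geometrically.

**Splitting the data.** An *$(n,N)$-federation* consists of $N$ silos with $n$ unused records each. If $2^{J+1}\le\max\{n,N\}$, we split it into disjoint parts $k=0,\dots,J$ as follows. If $n\ge N$, part $k$ receives $\lfloor n/2^{k+1}\rfloor$ records from each silo. Otherwise, it receives $\lfloor N/2^{k+1}\rfloor$ whole silos. Part $k$ is then an $(n_k,N_k)$-federation with

$$
n_k\ge\frac n{2^{k+2}},\qquad N_k\ge\frac N{2^{k+2}},\qquad\gamma_k:=\gamma(n_k,N_k)\le2^{k+2}\gamma.
\tag{5}
$$

Since $\max\{n,N\}\ge\sqrt{nN}\ge1/\gamma$, the split is possible whenever $2^{J+1}\le1/\gamma$.

---

**Algorithm 1: Accelerated Noisy Local ERM**

**Input:** an $(n,N)$-federation, a point $a\in\mathcal W$, an integer $T\in[N]$, a parameter $\lambda>0$, and a mode (*plain* or *corrected*).

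1. If $\gamma>2^{-9}$, return $a$. Otherwise set $J=1+\lceil\log_8\gamma^{-2}\rceil$ and split the data into parts $0,\dots,J$.
2. In plain mode, set $h=f$. In corrected mode, each silo of part $0$ sends its mean gradient at $a$ plus $\mathcal N(0,\sigma_{n_0}^2\mathbf I_d)$. The server broadcasts the average $g$, and
$$h(w,x):=f(w,x)-\langle\nabla f(a,x)-g,\,w\rangle.$$
3. Set $T_1=\lceil T/8\rceil$ and form $T_1$ disjoint groups of $\lfloor N_1/T_1\rfloor$ silos from part $1$. Set $v_0=z_0=a$. For $t=1,\dots,T_1$, compute
$$y_t=\frac{(t-1)v_{t-1}+2z_{t-1}}{t+1},\qquad z_t=z_{t-1}-\frac{t}{4\lambda}g_t,\qquad v_t=\frac{(t-1)v_{t-1}+2z_t}{t+1},$$
where $g_t$ is the average report of group $t$ at $(y_t,\lambda)$.
4. Set $w_2=v_{T_1}$ and $\lambda_k=8^{k-2}\lambda$. For $k=2,\dots,J$, set $w_{k+1}=w_k-\bar g_k/\lambda_k$, where $\bar g_k$ is the average report of part $k$ at $(w_k,\lambda_k)$.

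**Output:** $\Pi_{\mathcal W}(w_{J+1})$.

---

The algorithm is well defined because $2^{J+1}\le8\gamma^{-2/3}\le1/\gamma$, and because $T_1\le N_1$ by (5). Part 1 of Theorem 2.1 uses one run in plain mode. Parts 2 and 3 restart the algorithm logarithmically many times. See Appendix C for the proof.

## 3 Lower Bounds

**Theorem 3.1.** Let $\epsilon\le1$, $\delta\le1/(1000nN)$ and $R\ge1$. Set
$$K:=R\lceil\log_2(40nN)\rceil+1,$$
and suppose that $d\ge C(n+K)K^3\log(nNK)$. In each case below, there is an $L$-Lipschitz loss on a Euclidean ball $\mathcal W$ such that every $R$-round $(\epsilon,\delta)$-ISRL-DP algorithm satisfies the stated bound for some distribution $\mathcal D$.

1. For convex losses, with $\mathcal W$ of diameter $D$,
$$\mathbb EF(\widehat w)-F^*\gtrsim\frac{LD}{K\sqrt n}.$$
2. For convex, $\beta$-smooth losses, with $\mathcal W$ of diameter $D$,
$$\mathbb EF(\widehat w)-F^*\gtrsim\min\left\{\frac{LD}{K\sqrt n},\ \frac{\beta D^2}{K^2n}\right\}.$$
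3. For $\mu$-strongly convex losses, with $\mathcal W$ of diameter $L/\mu$,
$$\mathbb EF(\widehat w)-F^*\gtrsim\frac{L^2}{\mu K^2n}.$$

Each bound matches the round-dependent term of Theorem 2.1 up to logarithms. The number of silos enters only logarithmically, so recruiting polynomially many more silos cannot replace interaction. Solving both theorems for the number of rounds gives:

**Corollary 3.2.** Let $\epsilon\le1$, $0<\delta\le1/(1000nN)$ and $\alpha\ge CLD\gamma$. Then $O(R_\alpha+\log^2(2nN))$ rounds suffice for excess risk $\alpha$. If also $R_\alpha\ge C\log(2nN)$ and $d\ge C(n+R_\alpha)R_\alpha^3\log(2nN)$, then $\Omega(R_\alpha/\log(2nN))$ rounds are necessary.

The dimension condition is compatible with the optimal risk. For example, take $\epsilon=1$, $\delta=1/\mathrm{poly}(nN)$ and $n\ge N^{1/5}$. Up to logarithms, if $nN^{3/5}\lesssim d\lesssim nN$, then attaining the optimal risk for Lipschitz losses takes exactly $\widetilde\Theta(\sqrt{nN/d})$ rounds.

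**Proof idea.** We hide the minimizer along chains of pointers. Each record contains the pointer tables for a few links, and each silo misses at least one link in every window of logarithmic length. Privacy prevents the silos from simply publishing their tables.

The difficulty is that i.i.d. silos have *overlapping* inputs. When $N$ is large, every small set of tables is held jointly by some silo, so we cannot divide the tables between two parties and apply a two-party bound. Instead, we order the messages so that the speakers at step $k$ all miss link $k$, and we allow them to see everything else. This gives a number-on-the-forehead problem. We bound its success probability by adapting an induction of Viola and Wigderson (2009) from short messages to messages with bounded likelihood ratios. See Appendix D for the proof.

## 4 Concluding Remarks and Open Questions

With homogeneous data, $n$ records per silo reduce the round complexity of private convex FL by a factor of $\sqrt n$, at no cost in the rate. In high dimension, no algorithm does better by more than logarithmic factors.

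Several questions remain. Our lower bound needs $d$ to exceed $n$ times a polynomial in the number of rounds. What happens in lower dimension, and in particular, are $\sqrt N$ rounds ever necessary? Can the logarithmic gaps be closed? Finally, we assume that silos solve the strongly convex problems (3) exactly, and we have not optimized constants or local computation. Can the same round bounds be attained with $O(nN)$ gradient evaluations?

# Appendix

## A Discussion of Related Work

**Federated learning without privacy:** The closest result is due to Lee et al. (2017). For smooth finite sums with condition number $\kappa$ and randomly allocated data, they obtain $\widetilde O(1+\sqrt{\kappa/n})$ rounds. They also prove a lower bound for a class of first-order methods, using a chain whose links are scattered among machines. Thus the factor $\sqrt n$ has a non-private precedent. Their algorithm passes the iterate through one machine at a time, so a direct private version would not average the privacy noise across silos.

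Proximal steps on local or minibatch losses appear in Wang et al. (2017) and Li et al. (2020). Dinh et al. (2020) optimize Moreau envelopes of local losses. Our linear correction is that of DANE (Shamir et al., 2014) and SVRG (Johnson and Zhang, 2013). The multi-round lower bounds of Arjevani and Shamir (2015) and Woodworth et al. (2020) restrict which vectors an algorithm may generate.

**Private optimization:** Step 3 of Algorithm 1 is the accelerated method of Lan (2012). Lowy and Razaviyayn (2023) used a one-pass private version of it with minibatch gradients. Step 4 is a form of the localization technique of Feldman et al. (2020), which Gao et al. (2024) also use. The smooth bound of Gao et al. agrees with the lower bound of Woodworth et al. (2020) for highly heterogeneous data, so that lower bound does not conflict with Theorem 2.1. Auddy et al. (2026) prove statistical lower bounds for multi-round federated estimation with sample splitting.

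**Interaction and privacy:** Smith et al. (2017) initiated the study of round complexity for locally private convex optimization, which is the case $n=1$. Dagan and Feldman (2020) proved an algorithm-independent lower bound for one round. Joseph et al. (2019, 2020) used pointer problems to separate models of local privacy. Lemma D.2 adapts the max-information argument of Rogers et al. (2016) to inputs that are shared by many silos.

## B The Class of $R$-Round Algorithms

In round $t\in[R]$, silo $i$ sends a message that may depend on $X_i$, on its private coins and on all messages from earlier rounds. The server is untrusted, so its coins are included in the transcript. The output $\widehat w$ is a function of the transcript.

The silos' private coins are independent. Hence the conditional law of silo $i$'s next message, given all the data and the earlier rounds, is a kernel that depends only on $X_i$ and the earlier rounds. The messages within a round are conditionally independent.

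Our lower bound uses only finitely many data sets, so these kernels have densities with respect to data-independent kernels, namely their averages over the data sets. The density of the transcript therefore factors as

$$
P(z\mid\mathbf X)=\prod_{i=1}^NQ_i(z,X_i),
\tag{6}
$$

where $Q_i$ is the product of silo $i$'s $R$ message densities.

## C Proofs for Section 2

### C.1 Properties of the reports

Fix $a$ and $g$, and hence the working loss $h$. Let $H(w)=\mathbb E_xh(w,x)$, let $w_H$ minimize $H$ over $\mathcal W$, and put $H^*=H(w_H)$. Define

$$
H_\lambda(w):=\min_{v\in\mathcal W}\Big\{H(v)+\frac\lambda2\|v-w\|^2\Big\},
$$

and let $u_\lambda(w)$ be the minimizer. Let $\Phi(w)$ be the expectation, over $S\sim\mathcal D^m$, of the minimum value in (3).

By the standard properties of Moreau envelopes, $\Phi$ is convex and $\lambda$-smooth on $\mathbb R^d$, and (4) is an unbiased estimate of $\nabla\Phi(w)$. Taking $v=w=w_H$ in (3) shows that $\Phi(w_H)\le H^*$.

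**Lemma C.1.** Each report is $(\epsilon,\delta)$-DP with respect to its batch. The average of $N'$ independent reports has variance at most $64L^2\gamma(m,N')^2$. Both claims also hold for the messages in step 2.

*Proof.* Let $\Psi,\Psi'$ be the objectives in (3) for two adjacent batches, with minimizers $p,p'$. In either mode, $\Psi-\Psi'$ is $(4L/m)$-Lipschitz. Strong convexity gives

$$
\lambda\|p-p'\|^2\le(\Psi-\Psi')(p')-(\Psi-\Psi')(p)\le\frac{4L}m\|p-p'\|.
$$

Thus $\lambda(w-p_S(w))$ has sensitivity at most $4L/m$, as does a mean gradient.

By Bun and Steinke (2016, Propositions 1.3 and 1.6), the Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for $\rho=\Delta^2/(2\sigma^2)$. Here $\rho=\epsilon^2/(8\ln(2/\delta))$, so the first parameter is at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$.

By the Efron–Stein inequality, one message has variance at most $8L^2/m+d\sigma_m^2\le64L^2\gamma(m,1)^2$. Averaging divides this by $N'$. ∎

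The next lemma is where homogeneity is used. Define

$$
V_\lambda(w):=\begin{cases}L^2&\text{in plain mode},\\[2pt] 4\beta\,\big(H_\lambda(w)-H^*+H(a)-H^*\big)&\text{in corrected mode}.\end{cases}
$$

**Lemma C.2.** For every $w\in\mathbb R^d$,

$$
H_\lambda(w)\le\Phi(w)+\frac{V_\lambda(w)}{2\lambda m}
\qquad\text{and}\qquad
\mathbb E\|p_S(w)-u_\lambda(w)\|^2\le\frac{V_\lambda(w)}{\lambda^2m}.
$$

*Proof.* Write $u=u_\lambda(w)$ and $p=p_S(w)$. By optimality of $u$, some $\bar s\in\partial H(u)$ satisfies $\langle\bar s+\lambda(u-w),v-u\rangle\ge0$ for all $v\in\mathcal W$. Subdifferentiation and expectation commute for finite convex functions (Rockafellar and Wets, 1982). Hence $\bar s=\mathbb Es(x)$ for a measurable choice of $s(x)\in\partial h(u,x)$.

Let $\xi=\frac1m\sum_{x\in S}s(x)-\bar s$, and let $\Psi$ be the objective in (3). Then

$$
\Psi(p)\ge\Psi(u)+\langle\xi,p-u\rangle+\frac\lambda2\|p-u\|^2\ge\Psi(u)-\frac{\|\xi\|^2}{2\lambda}.
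\tag{7}
$$

We have $\mathbb E\Psi(p)=\Phi(w)$ and $\mathbb E\Psi(u)=H_\lambda(w)$. Also, adding $\Psi(u)\ge\Psi(p)+\frac\lambda2\|p-u\|^2$ to the first inequality in (7) gives $\|p-u\|\le\|\xi\|/\lambda$. Since $\mathbb E\|\xi\|^2=\mathbb E\|s(x)-\bar s\|^2/m$, both claims follow once we show that $\mathbb E\|s(x)-\bar s\|^2\le V_\lambda(w)$.

In plain mode, this holds because $\|s(x)\|\le L$.

In corrected mode, $\nabla h(a,x)=g$ for every $x$. So the variance is at most $\mathbb E\|\nabla h(u,x)-\nabla h(a,x)\|^2$. For any $v\in\mathcal W$, smoothness and convexity give

$$
\mathbb E\|\nabla h(v,x)-\nabla h(w_H,x)\|^2\le2\beta\big(H(v)-H^*-\langle\nabla H(w_H),v-w_H\rangle\big)\le2\beta(H(v)-H^*).
$$

Apply this to $v=u$ and $v=a$, and use $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$ and $H(u)\le H_\lambda(w)$. ∎

### C.2 Analysis of Algorithm 1

We need the guarantee of Lan (2012) against an arbitrary comparison point, so we include the proof.

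**Lemma C.3.** Suppose that each $g_t$ in step 3 has conditional mean $\nabla\Phi(y_t)$ and conditional variance at most $\sigma^2$. Then for every $u\in\mathbb R^d$,

$$
\mathbb E\Phi(v_{T_1})-\Phi(u)\le\frac{4\lambda\|a-u\|^2}{T_1^2}+\frac{\sigma^2T_1}{4\lambda}.
$$

*Proof.* Let $\eta_t=t/(4\lambda)$ and $A_t=\eta_1+\dots+\eta_t$. Put $\Delta_t=z_t-z_{t-1}$ and $\xi_t=g_t-\nabla\Phi(y_t)$. We have $A_tv_t=A_{t-1}v_{t-1}+\eta_tz_t$, $v_t-y_t=\eta_t\Delta_t/A_t$ and $\lambda\eta_t^2/A_t\le1/2$. Smoothness at $y_t$, followed by convexity, yields

$$
A_t\Phi(v_t)\le A_{t-1}\Phi(v_{t-1})+\eta_t\Phi(u)+\eta_t\langle\nabla\Phi(y_t),z_t-u\rangle+\tfrac14\|\Delta_t\|^2.
$$

Moreover,

$$
\begin{aligned}
\eta_t\langle g_t,z_t-u\rangle&=\tfrac12\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|\Delta_t\|^2\big),\\
-\eta_t\langle\xi_t,z_t-u\rangle&\le-\eta_t\langle\xi_t,z_{t-1}-u\rangle+\eta_t^2\|\xi_t\|^2+\tfrac14\|\Delta_t\|^2.
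\end{aligned}
$$

The terms in $\|\Delta_t\|^2$ cancel, and $\langle\xi_t,z_{t-1}-u\rangle$ has mean zero. Summing over $t$ gives

$$
A_{T_1}\big(\mathbb E\Phi(v_{T_1})-\Phi(u)\big)\le\tfrac12\|a-u\|^2+\sigma^2\sum_t\eta_t^2.
$$

Finally, $A_{T_1}\ge T_1^2/(8\lambda)$ and $\sum_t\eta_t^2\le\eta_{T_1}A_{T_1}$. ∎

**Lemma C.4.** Let $w^*$ minimize $F$ over $\mathcal W$, and let $\widehat w$ be the output of Algorithm 1.

(a) In plain mode,
$$\mathbb EF(\widehat w)-F^*\le\frac{256\lambda\|a-w^*\|^2}{T^2}+\frac{CL^2}\lambda\Big(\gamma^2T^2+\frac1n\Big).$$

(b) In corrected mode, if $f(\cdot,x)$ is $\beta$-smooth and $\lambda\ge2^{13}\beta/n$, then
$$\mathbb EF(\widehat w)-F^*\le\frac{F(a)-F^*}{16}+C\Big(\frac{\lambda D^2}{T^2}+\frac{L^2\gamma^2T^2}\lambda\Big).$$

*Proof.* If $\gamma>2^{-9}$, both claims follow from
$$F(a)-F^*\le L\|a-w^*\|\le\frac{\lambda\|a-w^*\|^2}{T^2}+\frac{L^2T^2}{4\lambda}.$$

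Otherwise, condition on step 2. For $2\le k\le J+1$, let $e_k=\mathbb EH_{\lambda_k}(w_k)-H^*$. Put $\bar e=\max_ke_k$ and $\bar V=\max_k\mathbb EV_{\lambda_k}(w_k)$. Both are finite because the iterates have finite second moments. Each batch is independent of the query that it answers, so Lemmas C.1 and C.2 apply conditionally on the past.

**Step 3 of the algorithm.** Each group has at least $N_1/(2T_1)$ silos, so Lemma C.3 applies with $\sigma^2=128T_1L^2\gamma_1^2$. Take $u=w_H$, and use the first part of Lemma C.2 and (5). This gives

$$
e_2\le\frac{256\lambda\|a-w_H\|^2}{T^2}+\frac{CL^2\gamma^2T^2}\lambda+\frac{4\bar V}{\lambda n}.
$$

**Step 4 of the algorithm.** Let $u=u_{\lambda_k}(w_k)$. Since $\lambda_{k+1}=8\lambda_k$ and $H(u)\le H_{\lambda_k}(w_k)$,

$$
H_{\lambda_{k+1}}(w_{k+1})\le H_{\lambda_k}(w_k)+4\lambda_k\|w_{k+1}-u\|^2.
$$

The point $w_{k+1}$ is the average of the local solutions plus independent centered noise with second moment at most $64L^2\gamma_k^2/\lambda_k^2$. Jensen's inequality, the second part of Lemma C.2 and (5) give

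$$
e_{k+1}-e_k\le\frac4{\lambda_k}\Big(\frac{\bar V}{n_k}+64L^2\gamma_k^2\Big)\le\frac{64\cdot4^{2-k}\,\bar V}{\lambda n}+\frac{C2^{-k}L^2\gamma^2}\lambda.
$$

Summing these increments, we obtain

$$
\bar e\le\frac{256\lambda\|a-w_H\|^2}{T^2}+\frac{CL^2\gamma^2T^2}\lambda+\frac{90\bar V}{\lambda n}.
\tag{8}
$$

**The output.** Write $H=F+\langle\zeta,\cdot\rangle$, where $\zeta=0$ in plain mode and $\zeta=g-\nabla F(a)$ in corrected mode. The excess values of $H$ and $F$ at any point of $\mathcal W$ differ by at most $\|\zeta\|D$. With $u=u_{\lambda_{J+1}}(w_{J+1})$,

$$
F(\widehat w)\le F(u)+L\|u-w_{J+1}\|\le F(u)+\frac{\lambda_{J+1}}2\|u-w_{J+1}\|^2+\frac{L^2}{2\lambda_{J+1}}.
$$

Since $\lambda_{J+1}\ge\lambda/\gamma^2$, it follows that

$$
\mathbb EF(\widehat w)-F^*\le\bar e+\|\zeta\|D+\frac{L^2\gamma^2}{2\lambda}.
\tag{9}
$$

In plain mode, $\bar V=L^2$ and we may take $w_H=w^*$. So (8) and (9) prove (a).

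In corrected mode, $\bar V\le4\beta(\bar e+H(a)-H^*)$ and $360\beta/(\lambda n)\le1/17$. Rearranging (8) gives

$$
\bar e\le\frac{H(a)-H^*}{16}+C\Big(\frac{\lambda D^2}{T^2}+\frac{L^2\gamma^2T^2}\lambda\Big).
$$

Substitute this in (9), use $H(a)-H^*\le F(a)-F^*+\|\zeta\|D$, and average over step 2. By Lemma C.1,
$$D\,\mathbb E\|\zeta\|\lesssim LD\gamma\le\frac{\lambda D^2}{T^2}+\frac{L^2\gamma^2T^2}\lambda.$$
This proves (b). ∎

### C.3 Proof of Theorem 2.1

**Privacy:** In each algorithm below, records are assigned to batches in advance, and each batch is used in at most one message. Consider adjacent data sets. The messages before the affected one have the same law. The affected message is $(\epsilon,\delta)$-DP for every history, by Lemma C.1. The rest of the transcript depends on the changed record only through that message. Hence the transcript is $(\epsilon,\delta)$-DP.

**Excess risk:** We may assume $\gamma\le2^{-9}$, since every point of $\mathcal W$ has excess risk at most $LD$, and at most $2L^2/\mu$ in part 3. We may also assume $T\le N$. Indeed, $T=N$ already gives risk $O(LD\gamma)$ in part 1, which covers part 2, and $O(L^2\gamma^2/\mu)$ in part 3. One run of Algorithm 1 takes $O(T+\log(2nN))$ rounds.

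*1. Convex case.* Run plain mode from any $a\in\mathcal W$ with
$$\lambda=\frac LD\Big(T^2\gamma+\frac T{\sqrt n}\Big).$$
Lemma C.4(a) gives the claim.

For the other two cases, set $J'=\lceil\log_4(1/\gamma)\rceil$ and split the federation into parts $j=0,\dots,J'$. This is possible because $2^{J'+1}\le4\gamma^{-1/2}\le1/\gamma$. Run Algorithm 1 on parts $J',J'-1,\dots,0$ in that order. The first run starts anywhere in $\mathcal W$, and each later run starts from the previous output.

On part $j$, use $T^{(j)}=\lceil T/2^{j+2}\rceil\le N_j$. The total number of rounds is $O(T+\log^2(2nN))$. By (5),

$$
n_j\,(T^{(j)})^2\ge nT^2/8^{j+2}.
\tag{10}
$$

*2. Smooth case.* Use corrected mode with $\lambda=(T^{(j)})^2L\gamma_j/D+2^{13}\beta/n_j$. By Lemma C.4(b), (5) and (10), run $j$ divides the expected excess risk by $16$ and adds at most
$$C\,8^j\Big(LD\gamma+\frac{\beta D^2}{nT^2}\Big).$$
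The remaining runs multiply this added term by $16^{-j}$, so the contributions are summable. The initial error contributes at most $16^{-J'}LD\le LD\gamma^2$.

*3. Strongly convex case.* Use plain mode with $\lambda=2^{-13}\mu(T^{(j)})^2$. The first term in Lemma C.4(a) is then $\mu\|a-w^*\|^2/32\le(F(a)-F^*)/16$. The second is at most
$$C\,8^j\,\frac{L^2}\mu\Big(\gamma^2+\frac1{nT^2}\Big).$$
Sum as in part 2. The initial error contributes at most $16^{-J'}\cdot2L^2/\mu\le2L^2\gamma^2/\mu$. ∎

## D Proofs for Section 3

A record will be a nonempty polyhedron $x\subset\mathbb R^d$. All three lower bounds follow from one statement about approximate feasibility.

**Proposition D.1.** Assume the hypotheses of Theorem 3.1, and let $r>0$. For every $R$-round $(\epsilon,\delta)$-ISRL-DP algorithm with output $\widehat w\in\mathbb R^d$, there is a distribution $\mathcal D$ on polyhedra that share a common point of norm $r$, such that

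$$
\mathbb E_{\widehat w}\,\mathbb E_{x\sim\mathcal D}\operatorname{dist}(\widehat w,x)\ge\frac r{17K\sqrt n}.
$$

### D.1 The hard distribution

Let $s=\lceil\log_2(40nN)\rceil$, so that $K=Rs+1$. Set

$$
\Gamma=4nN+K\ln(100K),\qquad q=\lceil20\Gamma K\rceil,\qquad B=20qK,\qquad\tau=\frac1{4K}.
$$

**Trees and tables.** Consider a rooted tree of depth $K$. Nodes at depth $K-1$ have two children, and nodes at smaller depths have $B$ children. A *level-$k$ table* assigns to each node at depth $k-1$ one of its children. Tables for levels $1,\dots,K$ determine a path $v_0,\dots,v_K$ from the root. The *answer* is the bit indicating which child of $v_{K-1}$ is $v_K$.

**Codewords.** Assign a unit vector $c_v\in\mathbb R^b$ to each node, with two properties:

- Sibling leaves receive opposite vectors.
- Every other pair of distinct nodes at the same depth satisfies $|\langle c_v,c_{v'}\rangle|\le\tau$.

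Normalized random sign vectors, Hoeffding's inequality and a union bound show that $b=O(\tau^{-2}K\log B)=O(K^3\log(nNK))$ suffices.

**Links and colors.** Take $M=\lceil2n/K\rceil$ copies of the tree, with independent uniformly random tables $\theta_{m,k}$ for $m\in[M]$ and $k\in[K]$. Write $v_{m,0},\dots,v_{m,K}$ for the path in copy $m$. We call $(m,k)$ a *link*, and give it the *color* $(m-1)K+k$ modulo $2n$. Consecutive links have different colors, and each color has at most $\lceil MK/(2n)\rceil\le MK/n$ links.

**Records.** Give each link its own block $u_{m,k}\in\mathbb R^b$ of the coordinates of $w$. This uses $MKb\le(2n+K)b\le d$ coordinates. Let $\rho=r/\sqrt{MK}$, and let $u_{m,0}$ denote the constant vector $\rho c_{\mathrm{root}}$.

For a color $j\in[2n]$, let $x_j$ be the polyhedron defined by

$$
\langle c_v,u_{m,k-1}\rangle-\langle c_{\theta_{m,k}(v)},u_{m,k}\rangle\le2\tau\rho
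\tag{11}
$$

for all links $(m,k)$ of color $j$ and all nodes $v$ at depth $k-1$. The distribution $\mathcal D_\theta$ draws a uniform color $j$ and returns $x_j$.

The point with $u_{m,k}=\rho c_{v_{m,k}}$, and all other coordinates zero, has norm $r$ and lies in every $x_j$. Indeed, the left side of (11) is zero if $v=v_{m,k-1}$. For any other $v$, the nodes $\theta_{m,k}(v)$ and $v_{m,k}$ have different parents, so both inner products are at most $\tau\rho$ in absolute value.

**The colors held by the silos.** Let $\chi$ list the colors of all $nN$ records. It is independent of $\theta$. Call $\chi$ *good* if, among any $s$ consecutive links, each silo lacks the color of at least one.

If $s>n$, then every $\chi$ is good, because $s$ consecutive links have $\min\{s,2n\}>n$ distinct colors. If $s\le n$, a silo holds $s$ specified colors with probability at most $n^s/(2n)^s=2^{-s}$. In both cases,

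$$
\mathbb P(\chi\text{ is not good})\le2nN\,2^{-s}\le0.05.
\tag{12}
$$

### D.2 Privacy limits the information in the transcript

Fix $\chi$. Let $P(z\mid\theta)$ be the density of the transcript, and let $P(z)$ be its average over $\theta$. Let $t_{ij}$ be the number of records of color $j$ in silo $i$.

**Lemma D.2.** For every $\chi$,
$$\mathbb P\big(P(Z\mid\theta)>e^{4nN}P(Z)\ \big|\ \chi\big)\le4\delta\sum_{i,j}t_{ij}e^{t_{ij}}.$$
The expectation of the right side over $\chi$ is at most $0.03$.

*Proof.* We use an elementary fact twice:

> (∗) If $P_1(E)\le e^\eta P_2(E)+\delta'$ for all events $E$, then the event $\{P_1(z)>2e^\eta P_2(z)\}$ has $P_1$-probability at most $2\delta'$.

This holds because that event satisfies $P_1(E)\le P_1(E)/2+\delta'$.

Let $\theta,\theta'$ differ only in tables of color $j$, and let $\mathbf X,\mathbf X'$ be the resulting data sets. Consider a silo $i$ with $t:=t_{ij}\ge1$. Replacing $X_i$ alone by $X_i'$ changes at most $t$ records. By group privacy and $\epsilon\le1$, the two transcript laws satisfy the hypothesis of (∗) with $\eta=t$ and $\delta'=te^t\delta$. By (6), their likelihood ratio involves only $Q_i$. Hence, under $P(\cdot\mid\theta)$,

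$$
Q_i(Z,X_i)\le2e^tQ_i(Z,X_i')\le e^{2t}Q_i(Z,X_i')
$$

except with probability $2te^t\delta$.

All of these exceptional events are measured under the same law, so we may take a union bound over $i$ and multiply the inequalities. Writing $t_j=\sum_it_{ij}$ and $\delta_j=\delta\sum_it_{ij}e^{t_{ij}}$, we obtain

$$
P(E\mid\theta)\le e^{2t_j}P(E\mid\theta')+2\delta_j\qquad\text{for all }E.
$$

Let $\theta^{\le j}$ denote the tables of colors $1,\dots,j$. Tables of different colors are independent, so averaging gives

$$
P(E\mid\theta^{\le j})\le e^{2t_j}P(E\mid\theta^{\le j-1})+2\delta_j.
$$

By (∗), $P(Z\mid\theta^{\le j})\le2e^{2t_j}P(Z\mid\theta^{\le j-1})$ except with probability $4\delta_j$. Multiplying over $j$ proves the first claim, since $2^{2n}e^{2nN}\le e^{4nN}$.

For the second claim, $t_{ij}$ is binomial with parameters $n$ and $1/(2n)$. Thus $\mathbb E[t_{ij}e^{t_{ij}}]\le\frac e2e^{(e-1)/2}<3.25$, and the expectation is at most $26nN\delta\le0.03$. ∎

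### D.3 Pointer jumping with bounded likelihood ratios

Consider $\ell$ independent trees of depth $h\ge1$ with uniformly random tables $\theta$. As above, the last level is binary and the other levels have branching $B$. An *$(h,\ell)$-protocol* has the following form.

- For $k=1,\dots,h-1$, it draws $z_k$ from a subprobability kernel $\pi_k(\cdot\mid z_{<k},\theta)$ that does not depend on any level-$k$ table. Missing mass counts as failure.
- It satisfies $\pi_k(\cdot\mid z_{<k},\theta)\le e^{\Gamma\ell}\nu_k(\cdot\mid z_{<k})$ for some probability kernels $\nu_k$ that do not depend on $\theta$.
- It then guesses all $\ell$ answers, using the messages, fresh randomness and the tables of levels $1,\dots,h-1$.

The protocol *succeeds* if all $\ell$ guesses are correct.

**Lemma D.3.** Every $(h,\ell)$-protocol succeeds with probability at most $p_h^\ell$, where
$$p_h:=\tfrac12\exp\big((h-1)(\Gamma/q+q/B)\big).$$
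In particular, every $(K,1)$-protocol succeeds with probability at most $e^{0.1}/2<0.56$.

*Proof.* We use induction on $h$, for all $\ell$ simultaneously. If $h=1$, the guesses are independent of the $\ell$ uniform answers, so the claim holds.

Let $h\ge2$. Write $A\in[B]^\ell$ for the root pointers and $U$ for all other tables. Let $W(z_1,U,A)$ be the probability that the rest of the protocol succeeds when started from the first message $z_1$. Since $\pi_1$ does not depend on $A$, the success probability is

$$
\omega=\mathbb E_U\int\pi_1(dz_1\mid U)\ \mathbb E_AW(z_1,U,A).
$$

Jensen's inequality for $y\mapsto y^q$ is valid for measures of mass at most one. Apply it, and then use $\pi_1\le e^{\Gamma\ell}\nu_1$. With independent copies $A^1,\dots,A^q$ of $A$, this gives

$$
\omega^q\le e^{\Gamma\ell}\int\nu_1(dz_1)\ \mathbb E_{A^1,\dots,A^q}\ \mathbb E_U\prod_{t=1}^qW(z_1,U,A^t).
\tag{13}
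$$

Fix $z_1$ and $A^1,\dots,A^q$. These $q\ell$ pointers select $q\ell-Y$ distinct subtrees of depth $h-1$, where $Y$ counts repeated selections. Fix also the tables of all unselected subtrees.

We now build an $(h-1,q\ell)$-protocol. Its trees are the selected subtrees and $Y$ independent dummy trees. It runs the $q$ continuations side by side, with independent randomness. For each selected subtree, it uses the guess of the first continuation that selected it. For each dummy tree, it guesses uniformly.

This is a valid protocol. Its $k$-th kernel is a product of $q$ copies of $\pi_{k+1}$, so it ignores level $k$ of the subtrees. That kernel is also at most $e^{\Gamma q\ell}$ times the corresponding product of copies of $\nu_{k+1}$.

The new protocol succeeds whenever all $q$ continuations and all $Y$ random guesses succeed. Applying the inductive hypothesis and averaging over the unselected subtrees, we get

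$$
\mathbb E_U\prod_{t=1}^qW(z_1,U,A^t)\le2^Yp_{h-1}^{q\ell}.
$$

Each selection is a repeat with conditional probability at most $q/B$. Hence $\mathbb E2^Y\le(1+q/B)^{q\ell}$. Substituting in (13) and taking $q$-th roots gives
$$\omega\le\big(e^{\Gamma/q}(1+q/B)\,p_{h-1}\big)^\ell\le p_h^\ell.$$
The last assertion follows from $\Gamma/q\le1/(20K)$ and $q/B=1/(20K)$. ∎

### D.4 Proof of Proposition D.1

Draw $\theta$ at random and run the algorithm on i.i.d. data from $\mathcal D_\theta$. Write $\widehat u_{m,k}$ for the blocks of the output, and put $\widehat u_{m,0}=\rho c_{\mathrm{root}}$. Say that copy $m$ is *missed* if $\langle c_{v_{m,K}},\widehat u_{m,K}\rangle\le0$.

**Step 1: Each copy is missed with probability at least $1/3$.** Fix $m$ and a good $\chi$. For each round $t$ and silo $i$, choose a level $k\in\{(t-1)s+1,\dots,ts\}$ such that silo $i$ lacks the color of link $(m,k)$. Assign that silo's round-$t$ message to step $k$.

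This arranges the messages as $Z_1,\dots,Z_{K-1}$, in an order consistent with the rounds. Empty steps carry a constant message. We condition all kernels below on the server's coins, which are independent of $\theta$. The kernel $\pi_k(z_k\mid z_{<k},\theta)$ of step $k$ is a product of message kernels of silos whose data do not involve $\theta_{m,k}$. Therefore it does not depend on $\theta_{m,k}$.

Let $\nu_k(z_k\mid z_{<k})$ be the conditional density under the marginal $P(z)$, and let $\Lambda_k=\pi_k/\nu_k$, evaluated along the run. Then

$$
\prod_{k=1}^{K-1}\Lambda_k=\frac{P(Z\mid\theta)}{P(Z)}.
$$

For any $y>0$, we have $\mathbb P(\Lambda_k<y)\le y$, because $\nu_k$ has mass one. So, except with probability $0.01$, all $\Lambda_k$ are at least $1/(100K)$. If in addition their product is at most $e^{4nN}$, then every $\Lambda_k$ is at most $e^{4nN}(100K)^K=e^\Gamma$.

Replace each $\pi_k$ by $\min\{\pi_k,e^\Gamma\nu_k\}$. This does not change the density of any run on which all $\Lambda_k\le e^\Gamma$. As the final guess, take the child $v$ of $v_{m,K-1}$ that maximizes $\langle c_v,\widehat u_{m,K}\rangle$. This rule uses only the transcript and the tables of levels $1,\dots,K-1$. Since sibling leaves have opposite codewords, the guess is correct whenever copy $m$ is not missed.

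After fixing the server's coins and the tables of the other copies, we have a $(K,1)$-protocol. By Lemma D.3, Lemma D.2 and (12),

$$
\mathbb P(\text{copy }m\text{ is not missed})\le0.56+0.01+0.03+0.05<\tfrac23.
$$

**Step 2: Missed copies force a large distance.** Define the violation of link $(m,k)$ by

$$
y_{m,k}:=\big(\langle c_{v_{m,k-1}},\widehat u_{m,k-1}\rangle-\langle c_{v_{m,k}},\widehat u_{m,k}\rangle-2\tau\rho\big)_+.
$$

If copy $m$ is missed, telescoping gives $\sum_ky_{m,k}\ge\rho-2K\tau\rho=\rho/2$. By Step 1, $\mathbb E\sum_{m,k}y_{m,k}\ge M\rho/6$.

For a color $j$, add the inequalities (11) with $v=v_{m,k-1}$ over the links of color $j$ that have $y_{m,k}>0$. These links involve disjoint blocks. The sum is therefore a valid inequality for $x_j$ whose normal vector has norm at most $\sqrt{2MK/n}$. Hence

$$
\operatorname{dist}(\widehat w,x_j)\ge\sqrt{\frac n{2MK}}\sum_{(m,k)\text{ of color }j}y_{m,k}.
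$$

Averaging over the $2n$ colors and recalling that $\rho=r/\sqrt{MK}$,

$$
\mathbb E\,\mathbb E_{x\sim\mathcal D_\theta}\operatorname{dist}(\widehat w,x)\ge\frac1{2n}\sqrt{\frac n{2MK}}\cdot\frac{M\rho}6=\frac r{12\sqrt2\,K\sqrt n}\ge\frac r{17K\sqrt n}.
$$

This holds on average over $\theta$, so it holds for some fixed $\theta$. ∎

### D.5 Proof of Theorem 3.1

In each case, $\mathcal W$ is centered at the origin.

*1. Convex case.* Take $f(w,x)=L\operatorname{dist}(w,x)$ and $r=D/2$. Then $F^*=0$, and Proposition D.1 gives excess risk at least $LD/(34K\sqrt n)$.

*2. Smooth case.* Take $r=D/2$, and let $f(\cdot,x)$ be the $\beta$-Moreau envelope of $L\operatorname{dist}(\cdot,x)$ on $\mathbb R^d$. It is convex, $L$-Lipschitz and $\beta$-smooth. It equals $\varphi(\operatorname{dist}(\cdot,x))$, where

$$
\varphi(y)=\begin{cases}\beta y^2/2&\text{if }y\le L/\beta,\\ Ly-L^2/(2\beta)&\text{otherwise.}\end{cases}
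$$

The function $\varphi$ is convex and increasing on $[0,\infty)$, and $\varphi(y)\ge\frac12\min\{Ly,\beta y^2\}$. Again $F^*=0$. By Jensen's inequality and Proposition D.1, the excess risk is at least $\varphi\big(D/(34K\sqrt n)\big)$.

*3. Strongly convex case.* Take $f(w,x)=\frac L2\operatorname{dist}(w,x)+\frac\mu2\|w\|^2$, which is $L$-Lipschitz on the ball of radius $L/(2\mu)$. Let $r=L/(34\mu K\sqrt n)$. The common point of the polyhedra shows that $F^*\le\mu r^2/2$. By Proposition D.1,

$$
\mathbb EF(\widehat w)-F^*\ge\frac{Lr}{34K\sqrt n}-\frac{\mu r^2}2=\frac{L^2}{2\cdot34^2\,\mu K^2n}.\qquad∎
$$

**Remark D.4.** Privacy is used only in Lemma D.2. If a non-private algorithm has at most $2^I$ possible message sequences, then $P(Z\mid\theta)\le100\cdot2^IP(Z)$ except with probability $0.01$. Hence Theorem 3.1 also holds for arbitrary non-private algorithms whose silos send $I$ bits in total, with $\log(nNKI)$ in place of $\log(nNK)$ in the dimension condition.
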